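# Transfer Learning for Functional Mean Estimation on Heterogeneous Grids: Resonance, Super-Resolution and the Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a target mean function with the help of source samples whose means differ from it by smooth offsets. Each source has its own equispaced grid, sample size and offset smoothness, and the number of sources is unrestricted. For all but a small fraction of the starting times of the grids, the minimax rate is determined up to a subpolynomial factor. The factor is polylogarithmic when there are boundedly many frequencies and smoothness levels. The rate depends on the arithmetic of the sampling frequencies, through Bohr sets, and is attained by convex programming. Sources that only stagger the target grid never improve the rate. Suitably detuned sources with smoother offsets can improve it polynomially, even if none is sampled more finely than the target.

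For maximal pointwise risk and offsets at least as smooth as the mean, we also characterize, up to similar factors, the rates simultaneously attainable over a finite family of smoothness classes. Adaptation can have a polynomial cost.

## 1. Introduction

Functional data are often collected by several related studies. Within a study, all subjects follow one regular schedule. Across studies, the schedules begin at different times and run at different frequencies, and the mean curves differ by slowly varying effects of the population or the instrument. The combined schedules may cover the time axis densely although each is coarse. It is natural to ask whether they reveal fine features of the target mean that no single study can see.

Cai and Yuan (2011) found the minimax rate for one population on a common grid, and Berger, Hermann and Holzmann (2023) treated the supremum norm. Cai, Chakraborty and Vuursteen (2024) allowed groups of different sizes with one mean and, under a common design, one grid. The closest work is Cai, Kim and Pu (2024), who introduced the model used here. Their means have smoothness $\alpha$ and their offsets have smoothness $\beta$. The target has $n_t$ subjects on $m_t$ points, and $K$ sources have $n_s$ subjects each on one shared grid of $m_s$ points. Up to logarithms, the minimax rate is

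$$\Big[m_t^{-2\alpha}+\frac1{n_t}\Big]\wedge\Big[m_t^{-2\beta}+\frac1{n_t}+m_s^{-2\alpha}+\frac1{Kn_s}\Big].\tag{1}$$

Transfer therefore requires $m_s\gg m_t$, however large $K$ is. They left open the case of sources with different grids, sample sizes and smoothness. We treat that case for equispaced grids with typical starting times, allowing each offset its own smoothness.

### 1.1. Problem formulation

Index the target by $k=0$ and the sources by $k\in[K]=\{1,\dots,K\}$. Group $k$ has $n_k$ subjects, an integer frequency $m_k\ge1$, a phase $\theta_k\in[0,1)$ and the grid

$$G_k=\{(j+\theta_k)/m_k:\ j=0,\dots,m_k-1\}.$$

We observe

$$Y_{ki}(y)=X_{ki}(y)+\xi_{ki}(y),\qquad y\in G_k,\quad i=1,\dots,n_k,$$

where $X_{ki}$ is a random curve on $[0,1]$ with mean $f_k$, and $\xi_{ki}$ is measurement error. The goal is to estimate $f=f_0$.

Let $\mathcal H_s$ be the Hölder class of smoothness $s$, with Hölder constant $L$ and supremum norm at most $M$. We assume

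$$f,f_k\in\mathcal H_\alpha,\qquad \delta_k:=f-f_k\in\mathcal H_{\beta_k},\qquad k\in[K].\tag{2}$$

All entries of $\gamma=(\alpha,\beta_1,\dots,\beta_K)$ lie in $[1/r,r]$ for a fixed integer $r$. No periodicity is assumed. Risks are computed with the grids held fixed, so the least favorable functions may depend on the grids.

### 1.2. Our contribution

Let $\langle\ell\rangle_m$ be the distance from $\ell$ to the nearest multiple of $m$. For $S\subset[K]$ and $0<\epsilon\le1$, define the Bohr set

$$\mathcal B_S(\epsilon)=\big\{\ell\in\mathbb Z:\ |\ell|\le\epsilon^{-1/\alpha},\ \ \langle\ell\rangle_{m_k}\le\epsilon^{-1/\beta_k}\text{ for all }k\in S\big\}.$$

Put

$$\mathcal I_S(\epsilon)=\sum_{k\in\{0,\dots,K\}\setminus S}\frac{1\wedge n_k\epsilon^2}{|\mathcal B_S(\epsilon)\cap m_k\mathbb Z|},\qquad 
\epsilon_*=\max\Big\{\epsilon\le 1:\ \min_{S\subset[K]}\mathcal I_S(\epsilon)\le\tfrac12\Big\}.\tag{3}$$

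The maximum exists because each $\mathcal I_S$ is nondecreasing and left-continuous. Taking $S=[K]$ shows that $\epsilon_*^2\ge1/(2n_0)$.

Our main result is that **the minimax rate is $\epsilon_*^2$, up to a factor $\epsilon_*^{-o(1)}$, for all but a fraction $\epsilon_*^2$ of the phases.** The lower bound holds for every choice of phases. There is no condition on $K$, the $m_k$ or the $n_k$.

Formula (3) can be read as follows. A wave with amplitude of order $\epsilon$ and frequency in $\mathcal B_S(\epsilon)$ is an admissible change of $f$. On every grid in $S$, it is aliased to a wave slow enough to pass for an offset, so these sources cannot detect it. Each remaining group confuses about $|\mathcal B_S\cap m_k\mathbb Z|$ such waves with one another, and its contribution is further discounted for noise. Accuracy $\epsilon$ is out of reach if the contributions add up to at most $1/2$. Our upper bound shows that there is essentially no other obstruction.

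To illustrate, let all $\beta_k=\beta>\alpha$, let the target have frequency $m$, and let all source frequencies lie in $[m/2,m]$. By (1), each source alone is useless, even with infinitely many subjects. With sufficiently many sources of equal size and typical phases, the rate is $1/n_0$ plus the following term.

| Source frequencies | Term in the rate |
|---|---|
| All within $m^{\alpha/\beta}$ of $m$ | $m^{-2\alpha}$ |
| One frequency, which with $m$ forms a pair of consecutive Fibonacci numbers | $m^{-4\alpha\beta/(\alpha+\beta)}$ |
| A fixed number $d$ of random frequencies, used equally often | $m^{-2(d+1)\alpha\beta/(\beta+d\alpha)}$ |
| An independent random frequency for every source | $m^{-2\beta}$ |

The first two rows hold up to logarithms and the last two up to $m^{o(1)}$. In the last row, coarse sources do as well as a completely observed source mean.

Cai, Kim and Pu (2024) report adaptation to smoothness at a logarithmic cost. On heterogeneous grids, the cost under maximal pointwise risk can be polynomial. Theorem 2.3 describes the attainable compromises for finite families of classes with $\beta_k\ge\alpha$. This obstruction differs from uncertainty about which sources are informative, studied by Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026). It occurs even when all offsets are known to be equally smooth.

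Several related phenomena are known. Diophantine approximation governs boxcar deconvolution (Johnstone and Raimondo, 2004). Signal processing has studied offset artifacts in interleaved samplers (Black and Hodges, 1980), coprime sampling (Vaidyanathan and Pal, 2011) and randomly shifted lattices (Antezana, Carbajal and Romero, 2023). Gao and Han (2020) estimate a smooth difference of two rough functions, and the exponent in our second row appears in their random-design rate. Xiang, Zhou and Yang (2026) show that two samples connected by a known operator can do better than either alone. To our knowledge, no earlier work gives a rate such as (3).

### 1.3. Organization and notation

Section 2 gives the estimator, the matching lower bound and the adaptation theorem. Section 3 evaluates the rate for sources of comparable size. Section 4 discusses open questions, and Section 5 contains all proofs.

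Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,L,M$ and the parameter $\tau$ below, unless stated otherwise. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. We write $|A|$ for cardinality if $A\subset\mathbb Z$ and for Lebesgue measure if $A\subset\mathbb T$. For a finite or compact set $A$ and a positive integer $t$, the notation $tA$ means the $t$-fold sumset. Inequalities and minima of smoothness vectors are coordinatewise.

The *type* of source $k$ is the pair $(m_k,\beta_k)$, and $d$ is the number of distinct types. Set

$$\Lambda=\log(20/\epsilon_*),\qquad T=\min\Big\{d+1,\ \Big\lceil\sqrt{\Lambda/\log\Lambda}\,\Big\rceil\Big\},\qquad \Xi=\Lambda^{T}.$$

Then $\Xi\le\exp(2\sqrt{\Lambda\log\Lambda})=\epsilon_*^{-o(1)}$ always, and $\Xi$ is polylogarithmic when $d$ is bounded.

## 2. Transfer learning under heterogeneous common designs

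Let $\mathcal P(\gamma)$ be the set of distributions satisfying (2) and the following condition.

**Assumption 1.** Subjects are independent. Each $X_{ki}(y)-f_k(y)$ and each $\xi_{ki}(y)$ is centered, and exceeds $z$ in absolute value with probability at most $2e^{-z^2/2\tau^2}$ for every $z>0$.

As in Cai, Kim and Pu (2024), the curves need not be smooth and their covariance is otherwise unrestricted. We consider the minimax integrated risk and the maximal pointwise risk,

$$\mathfrak R(\gamma)=\inf_{\tilde f}\sup_{P\in\mathcal P(\gamma)}\mathbb E\|\tilde f-f\|_2^2,\qquad 
\mathcal R(\tilde f,\gamma)=\sup_{P\in\mathcal P(\gamma)}\ \sup_{x\in[0,1]}\mathbb E\big(\tilde f(x)-f(x)\big)^2 .$$

### 2.1. Methodology and upper bound

Pooling the sources is not enough, because different smooth offsets on interleaved grids look like one rough function. We instead choose weights that reproduce the target and cancel every offset separately. Minimizing a worst-case risk bound over linear weights follows Donoho (1994). Let $\bar Y_k(y)$ be the average of $Y_{ki}(y)$ over $i$.

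**Algorithm 1 (Calibrated transfer at a point $x$).**

1. Consider all $u\in\{1,\frac12,\frac14,\dots\}$ with $u\ge n_0^{-1/2}$. Let $\mathcal V_0(u)$ be the continuous piecewise polynomials of degree at most $r$ on $\lceil u^{-1/\alpha}\rceil$ equal subintervals of $[0,1]$. Define $\mathcal V_k(u)$ likewise, with $\lceil u^{-1/\beta_k}\rceil$ subintervals.
2. Over $u$ and weights $w_k\in\mathbb R^{G_k}$, minimize
$$u^2\Big(\sum_{k=0}^K\|w_k\|_1\Big)^2+\sum_{k=0}^K\frac{\|w_k\|_1^2}{n_k}$$
subject to
$$\sum_{k=0}^K\sum_{y\in G_k}w_k(y)h(y)=h(x)\quad(h\in\mathcal V_0(u)),\qquad \sum_{y\in G_k}w_k(y)g(y)=0\quad(g\in\mathcal V_k(u),\ k\in[K]).\tag{4}$$
Break ties by the smallest $u$ and then the smallest Euclidean norm.
3. If the minimum is at most 1, call it $\mathcal E_\gamma(x)$ and output $\hat f_\gamma(x)=\sum_{k,y}w_k(y)\bar Y_k(y)$, truncated to $[-M,M]$. Otherwise, or if (4) is infeasible, set $\mathcal E_\gamma(x)=1$ and $\hat f_\gamma(x)=0$.

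For each $u$ this is a finite-dimensional convex program. It requires neither $\epsilon_*$ nor a search over subsets of sources.

**Theorem 2.1 (Upper bound).** *Let $\theta_0$ be arbitrary, and let $\theta_1,\dots,\theta_K$ be independent and uniform on $[0,1)$. With probability at least $1-\epsilon_*^2$ over the phases,*

$$\mathfrak R(\gamma)\le\mathcal R(\hat f_\gamma,\gamma)\le\Xi^{C}\epsilon_*^2 .$$

The proof views the design as a transport network. One may walk a short distance anywhere, because $f$ is smooth. One may ride a longer distance along a source grid, because its offset is smooth. We show that if no set $S$ obstructs, every point is a few moves from the target grid. Short paths then yield small weights in (4).

### 2.2. Matching lower bound

**Theorem 2.2 (Lower bound).** *For every choice of phases,*

$$\mathfrak R(\gamma)\ge c\,\Lambda^{-2r-1}\epsilon_*^2 .$$

Theorems 2.1 and 2.2 determine the rate for typical phases under both risks. They also show that no deliberate choice of phases beats a random one by more than a factor $\Xi^C$.

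### 2.3. Adaptive estimation

Let $\Gamma$ be a finite family of smoothness vectors, and write $\epsilon_*(\gamma)$ and $\Xi(\gamma)$ to show the dependence on $\gamma$. Suppose we want accuracy $\psi(\gamma)$ on each class $\mathcal P(\gamma)$. The following procedure uses comparisons in the spirit of Lepski (1990) and the between-class viewpoint of Cai and Low (2004).

**Algorithm 2 (Adaptation to a profile $\psi$ at a point $x$).**

1. Put $z^2=\log(3n_0|\Gamma|)$, and let $C_0$ be the constant in Proposition 5.1. For $\gamma,\gamma'\in\Gamma$, let $I_{\gamma\wedge\gamma'}$ be the closed interval with center $\hat f_{\gamma\wedge\gamma'}(x)$ and radius $C_0z\,\mathcal E_{\gamma\wedge\gamma'}(x)^{1/2}$.
2. Among the $\gamma$ for which $\bigcap_{\gamma'\in\Gamma}I_{\gamma\wedge\gamma'}$ is nonempty, choose $\hat\gamma$ with the smallest $\psi(\gamma)$.
3. Output the midpoint of that intersection, truncated to $[-M,M]$. Output 0 if all the intersections are empty.

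**Theorem 2.3 (Simultaneously attainable rates).** *Suppose every vector in $\Gamma$ satisfies $\beta_k\ge\alpha$ for all $k$.*

*(a) For all phases, all estimators $\tilde f$ and all $\gamma,\gamma'\in\Gamma$,*

$$\mathcal R(\tilde f,\gamma)\vee\mathcal R(\tilde f,\gamma')\ge\frac{c\,\epsilon_*^2(\gamma\wedge\gamma')}{\log^{2r}(3n_0)} .$$

*(b) Conversely, suppose $\psi(\gamma)\vee\psi(\gamma')\ge\epsilon_*(\gamma\wedge\gamma')$ for all $\gamma,\gamma'\in\Gamma$. Draw the phases as in Theorem 2.1. With probability at least $1-\sum_{\gamma,\gamma'}\epsilon_*^2(\gamma\wedge\gamma')$, the output $\tilde f$ of Algorithm 2 satisfies*

$$\mathcal R(\tilde f,\gamma)\le\Xi_\Gamma^C\log(3n_0|\Gamma|)\,\psi(\gamma)^2\quad\text{for all }\gamma\in\Gamma,$$

*where $\Xi_\Gamma=\max_{\gamma,\gamma'}\Xi(\gamma\wedge\gamma')$.*

An example with a polynomial cost appears at the end of Section 3.

## 3. Phase transitions for sources of comparable size

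In this section, write $m_t=m_0$ and $n_t=n_0$. Assume $n_k=n_s$, $\beta_k=\beta>\alpha$ and $m_k\in[m_s/2,m_s]$ for every source. Define

$$V=m_t^{-2\alpha}\wedge\Big\{(Km_s)^{-2\alpha}+(Km_sn_s)^{-2\alpha/(2\alpha+1)}+\frac1{Kn_s}\Big\}$$

and the resonance term

$$\omega=\max_{j\ge1}\ \min\Big\{(jm_t)^{-\alpha},\ \min_{k\in[K]}\langle jm_t\rangle_{m_k}^{-\beta}\Big\},\qquad 0^{-\beta}:=\infty .$$

**Theorem 3.1 (Balanced designs).** *We always have $\epsilon_*^2\gtrsim n_t^{-1}+V+\omega^2$. If every source frequency that occurs is used by at least $c_0K$ sources, then*

$$\epsilon_*^2\asymp n_t^{-1}+V+\omega^2,$$

*with constants depending also on $c_0>0$. For typical phases, this is then the minimax rate up to logarithms.*

For one source, $m_t^{-\beta}\le\omega\le m_t^{-\beta}\vee(m_t\vee m_1/2)^{-\alpha}$. Theorem 3.1, applied to a single pooled source, therefore gives back (1).

With many grids, the term $m_s^{-2\alpha}$ in (1) is replaced by $(Km_s)^{-2\alpha}+(Km_sn_s)^{-2\alpha/(2\alpha+1)}$. If $n_s\le(Km_s)^{2\alpha}$, the expression in braces in $V$ has the order of the source cost that Cai, Kim and Pu (2024) obtain under an *independent* design. The price is that $m_t^{-2\beta}$ is replaced by $\omega^2$.

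**Theorem 3.2 (Resonance and detuning).** *Let $m_t=m_s=m$ and $a_d=(d+1)\alpha\beta/(\beta+d\alpha)$. Random frequencies below are independent and uniform on the integers in $[m/2,m]$.*

*(a) If $m-m_k\le m^{\alpha/\beta}$ for all $k$, then $\omega=m^{-\alpha}$.*

*(b) If the sources use at most $d$ frequencies, then $\omega\ge2^{-d\alpha}m^{-a_d}$.*

*(c) If all $m_k=p$, where $p<m$ are consecutive Fibonacci numbers, then $\omega\asymp m^{-a_1}$.*

*(d) If the sources use $d$ random frequencies, with $d$ fixed, then $\omega=m^{-a_d+o(1)}$ with probability tending to one as $m\to\infty$.*

*(e) If each source has its own random frequency and $K\ge(r^2+1)\log_2m$, then $\epsilon_*^2=m^{o(1)}(n_t^{-1}+V+m^{-2\beta})$ with probability tending to one.*

The exponents $a_d$ increase from $a_0=\alpha$ to $\beta$. With enough sources on $d$ generic frequencies, the transition to the parametric rate moves from $m\approx n_t^{1/(2\alpha)}$ to $m\approx n_t^{1/(2a_d)}$. Coprimality alone does not help: part (a) covers $m_k=m-1$.

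For adaptation, take the Fibonacci design with $K=n_s=n_t=m^5$. Up to logarithms, the classes $(\alpha,\beta)=(2,3)$ and $(1,9)$ have minimax rates $m^{-4.8}$ and $m^{-3.6}$. Their coordinatewise minimum $(1,3)$ has rate $m^{-3}$. By Theorem 2.3(a), every estimator has maximal pointwise risk at least $m^{-3}$, up to logarithms, on one of the two classes.

## 4. Discussion

On regular grids, the value of a source depends on which fine-scale waves it mistakes for offsets, and on whether the other groups can see those waves. Formula (3) measures this for any collection of sources. For the design of a multi-study experiment, it shows that varying the frequencies can gain a power of $m$ where varying only the starting times gains nothing.

Some questions remain. We have not determined whether the subpolynomial factor in Theorem 2.1 is necessary when the number of types grows. Exceptional phases can give slower rates, as (1) shows for identical grids, and we do not classify them. The lower bound in Theorem 2.3 concerns pointwise risk, and the attainable profiles under integrated risk may differ. Irregular grids, mixtures of common and independent designs, and covariance estimation are not covered.

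## 5. Proofs

At a given level $\epsilon$, write

$$N=\epsilon^{-1/\alpha},\quad B_k=\epsilon^{-1/\beta_k},\quad \rho_k=1\wedge n_k\epsilon^2,\quad b_k(S)=|\mathcal B_S(\epsilon)\cap m_k\mathbb Z| .$$

### 5.1. Proof of Theorem 2.1

The theorem follows by integrating the tail bound in the first proposition below and applying the second.

**Proposition 5.1.** *There is a constant $C_0$ such that, for all phases, $\gamma'\ge\gamma$, $P\in\mathcal P(\gamma')$, $x\in[0,1]$ and $z\ge1$,*

$$P\big(|\hat f_\gamma(x)-f(x)|>C_0z\,\mathcal E_\gamma(x)^{1/2}\big)\le2e^{-z^2}.$$

*Proof.* If the algorithm outputs 0 by default, take $C_0\ge M$. Otherwise let $(u,w)$ be the minimizer. Piecewise Lagrange interpolation gives $h\in\mathcal V_0(u)$ and $g_k\in\mathcal V_k(u)$ with $\|f-h\|_\infty\le Cu$ and $\|\delta_k-g_k\|_\infty\le Cu$. By (4), the bias before truncation is at most $Cu(1+\sum_k\|w_k\|_1)$. Taking $h=1$ in (4) shows that $\sum_k\|w_k\|_1\ge1$, so the bias is at most $C\mathcal E_\gamma(x)^{1/2}$.

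By the triangle inequality, $\sum_yw_k(y)(Y_{ki}(y)-f_k(y))$ has sub-Gaussian norm at most $C\|w_k\|_1$. Subjects are independent, so the stochastic error is sub-Gaussian with variance proxy $C\sum_k\|w_k\|_1^2/n_k$. Truncation does not increase the error. ∎

**Proposition 5.2.** *With probability at least $1-\epsilon_*^2$ over the phases, $\sup_x\mathcal E_\gamma(x)\le\Xi^C\epsilon_*^2$.*

The rest of this subsection proves Proposition 5.2. Since $\mathcal E_\gamma\le1$ and $\Xi>2$, we may assume that $\epsilon_*$ is below a suitable constant. Take $\epsilon=2\epsilon_*$. Then $\log N\asymp\Lambda$, and

$$\sum_{k\in\{0,\dots,K\}\setminus S}\rho_k/b_k(S)>1/2\qquad\text{for every }S\subset[K].\tag{5}$$

**Step 1: Sumsets and Bohr sets.** We first work on $\mathbb T$. Define

$$I=[-1/N,1/N],\qquad P_k=\{j/m_k:\ j\in\mathbb Z,\ |j|\le m_k/B_k\},\qquad A_S=I\cup\bigcup_{k\in S}P_k .$$

These sets are compact, symmetric and contain 0. For compact $U\subset\mathbb T$, put $q_k(U)=|U+m_k^{-1}\mathbb Z|$. This is the probability that a grid of frequency $m_k$ with uniform phase meets a given translate of $U$. If $q_k(U)=1$, compactness implies that every such grid meets every translate of $U$.

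Raikov's inequality (see Kneser, 1956) states that $|A+A'|\ge1\wedge(|A|+|A'|)$ for nonempty compact $A,A'\subset\mathbb T$. Hence

$$q_k(tU)\ge1\wedge t\,q_k(U).\tag{6}$$

The next lemma is the standard argument with a maximal dissociated set (Tao and Vu, 2006).

**Lemma 5.3.** *For every $S$ there are $p_1,\dots,p_\nu\in\bigcup_{k\in S}P_k$, with $\nu\le\log_2N$, such that every element of $A_S$ has the form $\sum_ic_ip_i+v$ with $c_i\in\{0,\pm1\}$ and $v\in I$.*

*Proof.* Take a maximal list whose $2^\nu$ subset sums are pairwise more than $1/N$ apart in $\mathbb T$. Then $2^\nu\le N$. Appending any $p\in\bigcup_{k\in S}P_k$ produces two subset sums within $1/N$ of each other. Exactly one of them uses the appended element, which gives the representation of $p$. ∎

**Lemma 5.4.** *There is an integer $t_0\le C\Lambda^3$ such that $q_k(t_0A_S)\ge1/(2b_k(S))$ for all $S$ and all $0\le k\le K$.*

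*Proof.* With the $p_i$ of Lemma 5.3, define

$$\Psi(\ell)=\sum_{i\le\nu}|1-e^{2\pi \mathrm i\ell p_i}|^2+\frac N2\int_I|1-e^{2\pi \mathrm i\ell v}|^2\,dv .$$

We claim that $\Psi(\ell)\ge c/\Lambda$ for $\ell\notin\mathcal B_S(\epsilon)$. If $|\ell|\ge N/8$, the integral term is at least a constant. Otherwise $a:=\langle\ell\rangle_{m_{k'}}>B_{k'}$ for some $k'\in S$. The integer $j=\lfloor m_{k'}/(2a)\rfloor\ge1$ satisfies $ja/m_{k'}\in(1/4,1/2]$. Thus $p=j/m_{k'}$ lies in $P_{k'}$ and $\|\ell p\|_{\mathbb T}\ge1/4$. Write $p=\sum c_ip_i+v$. Since $|\ell v|\le1/8$, we get $\sum_i\|\ell p_i\|_{\mathbb T}\ge1/8$. Cauchy–Schwarz gives $\Psi(\ell)\ge1/(4\nu)$, which proves the claim.

The sets $E_t=tA_S+m_k^{-1}\mathbb Z$ increase with $t$, and their measures lie in $[1/N,1]$. Put $\eta=c_1/\Lambda^2$ and $t_0=1+\lceil\log N/\log(1+\eta)\rceil$. Some $t\le t_0$ has $|E_{t+1}|\le(1+\eta)|E_t|$. For $E=E_t$ and every $p\in A_S$, it follows that $\|1_E-1_{E+p}\|_2^2\le2\eta|E|$. Parseval's identity gives

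$$\sum_\ell|\widehat{1_E}(\ell)|^2\Psi(\ell)\le2(\nu+1)\eta|E| .$$

For small $c_1$, the frequencies outside $\mathcal B_S(\epsilon)$ therefore carry at most half of $\sum_\ell|\widehat{1_E}(\ell)|^2=|E|$. The coefficients vanish off $m_k\mathbb Z$ and are bounded by $|E|$. Hence $|E|/2\le b_k(S)|E|^2$, and $q_k(t_0A_S)\ge|E|\ge1/(2b_k(S))$. ∎

**Step 2: A random network.** Set

$$J=\lceil\log_2(N^2/\epsilon^4)\rceil,\qquad W=\lceil4+32J\log N\rceil,\qquad \pi_k=1\wedge W\rho_k,\qquad \mu=Wt_0 .$$

Let $\kappa=1$ if $T=d+1$, and $\kappa=\lceil N^{1/T}\rceil$ otherwise. Put $\lambda=2T\kappa\mu$. In the second case $T^2\ge\Lambda/\log\Lambda$, so in both cases $\lambda\le\Xi^C$.

Let $\mathcal K\subset[K]$ contain each source $k$ independently with probability $\pi_k$, independently of the phases. This thinning is used only in the proof, where it will control the variance. A *hop* is one of two moves:

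- a *walk* $x\to x+v$, with $v\in\lambda I$;
- a *ride* $y\to y+p$, with $k\in\mathcal K$, $y\in G_k$ and $p\in\lambda P_k$.

For a compact symmetric set $U\supset I$, let $\operatorname{dist}_U$ be the graph distance on $\mathbb T$ whose edges are rides and translations by elements of $U$.

A ride can start only on its own grid. The key lemma shows that, for almost all sources, it can be imitated cheaply from any starting point. Its proof is a volume-growth argument, related in spirit to ball growing in graphs (Awerbuch, 1985).

**Lemma 5.5.** *For every nonrandom $U$ as above, there is a nonrandom set $S(U)\subset[K]$ such that*

$$\sum_{k\in[K]\setminus S(U)}\pi_kq_k(U)\le8J\log N .$$

*Moreover, with probability at least $1-\epsilon^4$,*

$$\operatorname{dist}_U(x,x+p)\le C\Lambda\qquad\text{for all }x\in\mathbb T,\ k\in S(U),\ p\in\lambda P_k .$$

*Proof.* Give every member of $\mathcal K$ an independent uniform color in $\{1,\dots,J\}$. Let $\mathsf d_k$ be the graph distance that uses $U$-translations and rides on sources of color 1 with index at most $k$. Its law is translation invariant. Put $R=40\log(2N)$, and define

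$$S(U)=\{k:\ \mathbb P(\mathsf d_K(0,p)>R)\le1/2\text{ for all }p\in\lambda P_k\}.$$

Consider the volumes and the potential

$$v_k(x)=\int_{\mathbb T}e^{-\mathsf d_k(x,z)/20}\,dz,\qquad\Phi_k=\mathbb E\log v_k(0).$$

The volumes are nondecreasing in $k$. They lie in $[1/N,1]$ because $I\subset U$. Thus $\Phi_K-\Phi_0\le\log N$.

Fix $k\notin S(U)$. Since $\mathsf d_{k-1}\ge\mathsf d_K$, there is $p\in\lambda P_k$ with $\mathbb P(\mathsf d_{k-1}(0,p)>R)>1/2$. Consider the event that $\mathsf d_{k-1}(0,p)>R$, that source $k$ has color 1, and that $G_k$ meets $U$. These three conditions are independent, so the event has probability at least $\pi_kq_k(U)/(2J)$.

On this event, take $y\in G_k\cap U$. The path $0\to y\to y+p\to p$ shows that $\mathsf d_k(0,p)\le3$. Write $a=v_{k-1}(0)$ and $b=v_{k-1}(p)$. Every $z$ is at $\mathsf d_{k-1}$-distance more than $R/2$ from $0$ or from $p$. The minimum of the integrands defining $a$ and $b$ is therefore at most $e^{-R/40}=1/(2N)\le(a+b)/4$. Their maximum integrates to at least $\frac34(a+b)$, and so

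$$v_k(0)\wedge v_k(p)\ge\tfrac34e^{-3/20}(a+b)\ge\tfrac32e^{-3/20}\sqrt{ab}\ge e^{1/4}\sqrt{ab}.$$

Thus $\log v_k(0)+\log v_k(p)$ exceeds $\log a+\log b$ by at least $1/2$ on the event, and it is never smaller. By translation invariance,

$$\Phi_k-\Phi_{k-1}\ge\frac{\pi_kq_k(U)}{8J}.$$

Summing over $k\notin S(U)$ proves the first assertion.

Now fix $x\in\mathbb T$ and $p\in\bigcup_{k\in S(U)}\lambda P_k$. For a set $\mathcal C$ of sources, let $\phi(\mathcal C)$ be the probability, over the phases, that $U$-translations and rides on $\mathcal C$ fail to join $x$ to $x+p$ within $R$ steps. This is a decreasing function of $\mathcal C$. Given the color classes $\mathcal C_1,\dots,\mathcal C_J$, their failures are independent.

The indicators $1\{k\in\mathcal C_j\}$ come from independent multinomial trials, so they are negatively associated. For negatively associated variables, the expectation of a product of nonnegative decreasing functions of disjoint subfamilies is at most the product of the expectations (Joag-Dev and Proschan, 1983). Hence all colors fail with probability

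$$\mathbb E\prod_j\phi(\mathcal C_j)\le\prod_j\mathbb E\phi(\mathcal C_j)\le2^{-J}.$$

Take a union bound over $1/N$-nets of $\mathbb T$ and of $\bigcup_{k\in S(U)}\lambda P_k$, each with at most $N$ points. The failure probability is at most $N^22^{-J}\le\epsilon^4$. Passing from the nets to arbitrary $x$ and $p$ costs three further steps. ∎

**Step 3: Reaching the target grid.**

**Lemma 5.6.** *We have $\pi_0=1$. There is an integer $D\le\Xi^C$ such that, with probability at least $1-T\epsilon^4$, every point of $\mathbb T$ is within $D$ hops of $G_0$.*

*Proof.* Define nonrandom sets recursively, starting from $S_0=\emptyset$. Put $U_i=\lambda A_{S_i}$. Let $S_{i+1}$ consist of all sources that share a type with a member of

$$S_i\ \cup\ S(U_i)\ \cup\ \{k\in[K]:\pi_kq_k(U_i)=1\}.$$

Work on the event that the conclusion of Lemma 5.5 holds for $U_0,\dots,U_{T-1}$.

For $i<T$, $k\in S_{i+1}$ and $p\in\lambda P_k$, we have $\operatorname{dist}_{U_i}(x,x+p)\le C\Lambda$ for every $x$. Indeed, the three displayed sets give the bounds $1$, $C\Lambda$ and $3$, and $P_k$ depends only on the type.

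By Lemma 5.3, every element of $U_{i+1}$ equals $\sum_{j\le\nu}c_jp_j+v$, with integers $|c_j|\le\lambda$ and $v\in\lambda I$. Each $c_jp_j$ lies in $\lambda P_k$ for some $k\in S_{i+1}$. A $U_{i+1}$-translation therefore has $\operatorname{dist}_{U_i}$-length at most $C\Lambda^2$. Since $U_0=\lambda I$, induction shows that for $i\le T$, every $U_i$-translation takes at most $D=\lceil C\Lambda^2\rceil^T$ hops.

It remains to find $i<T$ with $\pi_0q_0(U_i)=1$. We first find $i<T$ such that

$$q_k(U_i)\ge q_k(\mu A_{S_{i+1}})\qquad\text{for all }0\le k\le K.\tag{7}$$

If $T=d+1$, then $S_{i+1}=S_i$ for some $i<T$, and (7) follows from $\lambda\ge\mu$.

Otherwise we use Ruzsa's covering argument (Tao and Vu, 2006). The sets $Z_i=(i+1)\mu A_{S_i}$ increase and have measures in $[1/N,1]$. Hence $|Z_{i+1}|\le\kappa|Z_i|$ for some $i<T$. Choose a maximal set $X\subset\mu A_{S_{i+1}}$ for which the translates $x+Z_i$ are disjoint. These translates lie in $Z_{i+1}$, so $X$ has at most $\kappa$ points. By maximality, $\mu A_{S_{i+1}}\subset X+2Z_i$. Using (6),

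$$q_k(\mu A_{S_{i+1}})\le1\wedge\kappa\,q_k(2Z_i)\le q_k(2\kappa Z_i)\le q_k(U_i).$$

This proves (7).

Write $S=S_{i+1}$ and $z_k=\pi_kq_k(U_i)$. By (6), (7) and Lemma 5.4,

$$z_k\ge(1\wedge W\rho_k)\Big(1\wedge\frac W{2b_k(S)}\Big).$$

The two factors are at least $\rho_k$ and $1/b_k(S)$, respectively. If $z_k<1$, one of them is below 1, and then $z_k\ge W\rho_k/(2b_k(S))$. Every source outside $S$ has $z_k<1$ by construction. If also $z_0<1$, then (5) and Lemma 5.5 give

$$\frac W4<\sum_{k\in\{0,\dots,K\}\setminus S}z_k\le1+8J\log N\le\frac W4,$$

a contradiction. Thus $z_0=1$. It follows that $\pi_0=1$ and that every translate of $U_i$ meets $G_0$. ∎

**Step 4: From the circle to the interval.** Lift the paths to $\mathbb R$. Every hop has length at most $\lambda\epsilon^{1/r}$. This is below $1/(8D)$ for small $\epsilon$, because $\lambda D=\epsilon^{-o(1)}$.

Start at any point of $[0,1]$. After one walk, we are at a point $x$ whose distance $a$ from $\{0,1\}$ is at least $1/N$. Consider its path from Lemma 5.6. If all its hops are shorter than $a/D$, the path stays in $(0,1)$. This always happens when $a\ge1/8$.

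Otherwise, by symmetry, let $x=a<1/8$. Follow the path to the start of its first hop of length at least $a/D$. That point lies in $(0,2a)$. Repeat this hop in the positive direction until the position is at least $2a$. This takes at most $2D$ repetitions and ends below $1/2$. We have doubled the distance to the boundary in at most $3D$ hops, and we start again from the new point.

Thus, on the event of Lemma 5.6, every point is joined to $G_0$ inside $[0,1]$ by at most $D'=\lceil CD\log N\rceil$ hops.

**Step 5: From paths to weights.** We use norming-set duality, as in Jetter, Stöckler and Ward (1999). Put $H=16r^2\lambda D'$, and choose a dyadic $u\in[H^r\epsilon,2H^r\epsilon]$. For small $\epsilon$ we have $n_0^{-1/2}\le u\le1$. The spaces $\mathcal V_0(u)$ and $\mathcal V_k(u)$ have at most $2N/H$ and $2B_k/H$ pieces.

Markov's inequality states that a polynomial $g$ of degree at most $r$ on an interval of length $l$ satisfies $\|g'\|_\infty\le2r^2\|g\|_\infty/l$. Hence $h\in\mathcal V_0(u)$ and $g_k\in\mathcal V_k(u)$ satisfy

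$$\operatorname{Lip}(h)\le\frac{N\|h\|_\infty}{4\lambda D'},\qquad\operatorname{Lip}(g_k)\le\frac{B_k\|g_k\|_\infty}{4\lambda D'} .$$

Set $g_0=0$ and

$$\Delta=\max_{k\in\mathcal K\cup\{0\}}\ \max_{y\in G_k}|h(y)-g_k(y)| .$$

If source $k\in\mathcal K$ has a nonzero ride, then $m_k\ge B_k$, so every point of $[0,1]$ is within $1/B_k$ of $G_k$. This gives $\|g_k\|_\infty\le\|h\|_\infty+\Delta+\|g_k\|_\infty/4$, and thus $\|g_k\|_\infty\le2(\|h\|_\infty+\Delta)$.

Walks have length at most $\lambda/N$, and rides on source $k$ have length at most $\lambda/B_k$. Each hop therefore changes $h$ by at most $2\Delta+(\|h\|_\infty+\Delta)/(2D')$. Following a path from a maximizer of $|h|$ to $G_0$ gives

$$\|h\|_\infty\le\Delta+2D'\Delta+\tfrac12(\|h\|_\infty+\Delta),\qquad\text{so}\qquad\|h\|_\infty\le7D'\Delta .$$

Consequently $h(x)$ is a well-defined linear functional of the array $(h(y)-g_k(y))$, indexed by $k\in\mathcal K\cup\{0\}$ and $y\in G_k$. Its norm for the maximum norm is at most $7D'$. By the Hahn–Banach theorem, there are weights $w^{\mathcal K}$ that satisfy (4), vanish outside $\mathcal K\cup\{0\}$, and have $\sum_k\|w^{\mathcal K}_k\|_1\le7D'$.

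**Step 6: Averaging out the noise.** Exclude the phases for which the event of Lemma 5.6 has conditional probability below $1/2$. They have probability at most $2T\epsilon^4\le\epsilon_*^2$. For the remaining phases, let $w$ be the average of $w^{\mathcal K}$ over $\mathcal K$, conditionally on that event. This is a form of bagging (Breiman, 1996).

The constraints (4) are preserved by averaging. Source $k$ is present with conditional probability at most $2\pi_k$, and $\pi_0=1$. Hence

$$\sum_k\|w_k\|_1\le7D',\qquad\|w_k\|_1\le14D'\pi_k\quad(0\le k\le K).$$

Since $\pi_k/n_k\le W\epsilon^2$, for every $x$ we obtain

$$\mathcal E_\gamma(x)\le49D'^2u^2+98D'^2W\epsilon^2\le\Xi^C\epsilon_*^2 .$$

This proves Proposition 5.2 and Theorem 2.1. ∎

### 5.2. Proof of Theorem 2.2

Take $\epsilon=\epsilon_*$, and choose $S$ with $\mathcal I_S(\epsilon)\le1/2$. Write $\mathcal B=\mathcal B_S(\epsilon)$. Call a group $k\notin S$, possibly the target, *precise* if $\rho_k=1$ and *noisy* otherwise.

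**A space of perturbations.** Since $|t\mathcal B|\le2tN+1$, some $t\le C\Lambda$ satisfies $|(t+1)\mathcal B|\le\frac32|t\mathcal B|$. Put $F=t\mathcal B$ and $Q=|F|$. Let $\mathcal T\subset L^2[0,1]$ be the $Q$-dimensional space of real trigonometric polynomials with frequencies in $F$.

Let $\Pi_k$ be the orthogonal projection in $\mathcal T$ whose kernel consists of the functions vanishing on $G_k$. Its rank is at most the number of residue classes modulo $m_k$ that meet $F$. Each such class contains at least $b_k(S)$ elements of $F+\mathcal B$. Hence

$$\operatorname{rank}\Pi_k\le\frac{3Q}{2b_k(S)} .$$

Let $\mathcal T'$ be the subspace of $\mathcal T$ vanishing on the grids of all precise groups, with orthogonal projection $\Pi'$. On $\mathcal T'$, define $\Omega=\sum_{k\text{ noisy}}n_k\Pi'\Pi_k\Pi'$. The inequality $\mathcal I_S(\epsilon)\le1/2$ gives

$$\dim\mathcal T'\ge Q/4,\qquad\operatorname{tr}\Omega\le\tfrac34Q\epsilon^{-2}.\tag{8}$$

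**Hiding a perturbation from $S$.** Let $\varphi$ have a smooth, real, even Fourier transform that is supported in $[-2/3,2/3]$ and whose integer translates sum to 1. Then $\varphi(j)=1\{j=0\}$ for integers $j$. For $h\in\mathcal T$ and $k\in S$, put

$$g_k(x)=\sum_{y\in G_k+\mathbb Z}h(y)\,\varphi(m_k(x-y)).$$

Then $g_k=h$ on $G_k$ and $\|g_k\|_\infty\le C\|h\|_\infty$. Every frequency $a$ of $g_k$ has $|a|\le2m_k/3$ and is congruent modulo $m_k$ to some $\ell\in F$. Therefore

$$|a|\le2\langle\ell\rangle_{m_k}\le2t(N\wedge B_k).$$

By Bernstein's inequality, a trigonometric polynomial $g$ of degree at most $2t\epsilon^{-1/s}$ has Hölder constant of order $s$ at most $Ct^r\epsilon^{-1}\|g\|_\infty$, for $s\le r$. Set $\eta=c_2t^{-r}\epsilon$, with $c_2\le\tau/7$ sufficiently small. Whenever $\|h\|_\infty\le\eta$, we then have

$$h,\ h-g_k\in\mathcal H_\alpha,\qquad g_k\in\mathcal H_s\ \text{ for }1/r\le s\le\beta_k.\tag{9}$$

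**The Bayes risk.** Let $\zeta$ and the $\zeta_{ki}$ be independent standard Gaussian vectors in $\mathcal T$. Their pointwise variance is $Q$. Put $\sigma=\eta/(2z)$, where $z=C_1\sqrt\Lambda$, and draw the target mean $h=\sigma Q^{-1/2}\Pi'\zeta$. Take zero measurement errors and the curves

$$X_{ki}=\begin{cases}h-g_k,&k\in S,\\ h,&k\text{ precise},\\ h+\tau Q^{-1/2}\zeta_{ki},&k\text{ noisy}.\end{cases}$$

Adding independent measurement errors could only increase the Bayes risk.

The first two kinds of groups produce only zeros. Observing a noisy curve on $G_k$ is equivalent to observing its image under $\Pi_k$. The posterior precision on $\mathcal T'$ is therefore $Q\sigma^{-2}\mathrm{Id}+Q\tau^{-2}\Omega$. By (8) and $\sigma\le\tau\epsilon$, its trace is at most $2Q^2/\sigma^2$. The Bayes risk is the trace of its inverse, which by Cauchy–Schwarz is at least

$$\frac{(Q/4)^2}{2Q^2/\sigma^2}=\frac{\sigma^2}{32}.$$

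It remains to restrict the prior to the model. By Bernstein's inequality, $\|h\|_\infty$ is at most twice the maximum of $|h|$ over a net of $CtN$ points. Since $\operatorname{Var}h(x)\le\sigma^2$,

$$p_0:=\mathbb P(\|h\|_\infty>\eta)\le CtNe^{-z^2/2}.$$

When $\|h\|_\infty\le\eta$, the distribution lies in $\mathcal P(\gamma)$ by (9), and truncating an estimator to $[-\eta,\eta]$ does not increase its loss. The complementary event contributes at most $2\eta^2p_0+2\sqrt3\,\sigma^2\sqrt{p_0}$ to the Bayes risk of a truncated estimator, because $\mathbb E\|h\|_2^4\le3\sigma^4$. For large $C_1$, this is below $\sigma^2/64$. Thus

$$\mathfrak R(\gamma)\ge\sigma^2/64\ge c\Lambda^{-2r-1}\epsilon_*^2 .\qquad∎$$

### 5.3. Proof of Theorem 2.3

**(a)** Use the construction of Section 5.2 for $\gamma\wedge\gamma'$. Let $h_x\in\mathcal T'$ represent evaluation at $x$. By (8),

$$\int_0^1\|h_x\|_\infty^2\,dx\ge\Big(\int_0^1h_x(x)\,dx\Big)^2\ge\frac{Q^2}{16},\qquad\int_0^1\langle h_x,\Omega h_x\rangle\,dx=\operatorname{tr}\Omega\le\frac{3Q}{4\epsilon^2}.$$

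Hence some nonzero $h\in\mathcal T'$ satisfies $Q\langle h,\Omega h\rangle\le12\epsilon^{-2}\|h\|_\infty^2$. Rescale it so that $\|h\|_\infty=\eta$.

Assume without loss of generality that $\alpha'\le\alpha$, and put $S'=\{k\in S:\beta_k'\le\beta_k\}$. Define two distributions, both with the Gaussian fluctuations of Section 5.2 in the noisy groups.

- Under $P'$, the target mean is $h$. The source means are $h-g_k$ for $k\in S'$, and $h$ otherwise.
- Under $P$, the target mean is $0$. The source means are $g_k$ for $k\in S\setminus S'$, and $0$ otherwise.

By (9), applied to $\gamma\wedge\gamma'$, we have $P'\in\mathcal P(\gamma')$. We also have $P\in\mathcal P(\gamma)$, because $\alpha\le\beta_k=\beta_k\wedge\beta_k'$ for $k\in S\setminus S'$.

Only the noisy groups distinguish the two laws of the data. Their Kullback–Leibler divergence is

$$\frac{Q\langle h,\Omega h\rangle}{2\tau^2}\le\frac{6\eta^2}{\tau^2\epsilon^2}\le\frac18 .$$

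Le Cam's two-point bound at a maximizer of $|h|$ gives risk at least $c\eta^2$ under one of them. Finally, $\Lambda\le C\log(3n_0)$.

**(b)** Work with phases for which Proposition 5.2 holds for every $\gamma\wedge\gamma'$. Fix $P\in\mathcal P(\gamma)$ and $x$. By Proposition 5.1, with probability at least $1-1/n_0$, the value $f(x)$ lies in $I_{\gamma\wedge\gamma'}$ for all $\gamma'\in\Gamma$.

On this event $\psi(\hat\gamma)\le\psi(\gamma)$, and both $f(x)$ and the chosen midpoint lie in $I_{\gamma\wedge\hat\gamma}$. The squared error is then at most

$$z^2\Xi_\Gamma^C\,\epsilon_*^2(\gamma\wedge\hat\gamma)\le z^2\Xi_\Gamma^C\,\psi(\gamma)^2 .$$

The complementary event contributes at most $4M^2/n_0\le8M^2\epsilon_*^2(\gamma)\le8M^2\psi(\gamma)^2$. ∎

### 5.4. Proof of Theorem 3.1

Let $\epsilon_S$ be the largest $\epsilon\le1$ with $\mathcal I_S(\epsilon)\le1/2$, so that $\epsilon_*=\max_S\epsilon_S$. We have $b_0([K])>1$ exactly when $\epsilon\le\omega$. Hence

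$$\epsilon_{[K]}=\omega\vee(2n_t)^{-1/2}.$$

For the empty set, $b_k(\emptyset)=2\lfloor N/m_k\rfloor+1$, so

$$1\wedge\frac{m_k}{3N}\le\frac1{b_k(\emptyset)}\le1\wedge\frac{m_k}N .$$

Define

$$v(K',m,n)=(K'm)^{-2\alpha}+(K'mn)^{-2\alpha/(2\alpha+1)}+(K'n)^{-1}.$$

Consider $K'\ge1$ groups with $n$ subjects each and frequencies in $[m/2,m]$. By the preceding bounds, their total contribution to $\mathcal I_\emptyset$ is at most $1/4$ if $\epsilon^2\le c\,v(K',m,n)$, and at least 1 if $\epsilon^2\ge C\,v(K',m,n)$. It follows that

$$\epsilon_\emptyset^2\asymp v(1,m_t,n_t)\wedge v(K,m_s,n_s).$$

Also $v(1,m,n)\asymp m^{-2\alpha}+n^{-1}$, because the middle term is a weighted geometric mean of the other two. Thus

$$\epsilon_\emptyset^2\vee\epsilon_{[K]}^2\asymp n_t^{-1}+V+\omega^2,$$

which proves the lower bound.

Since $b_k(S)\le b_k(\emptyset)$, the same calculation shows that

$$\epsilon_S\lesssim\epsilon_\emptyset\quad\text{if at least }c_0K\text{ sources lie outside }S.\tag{10}$$

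In a balanced design, any other set $S$ contains a source of every frequency. Then $\mathcal B_S=\mathcal B_{[K]}$, so $\epsilon_S\le\epsilon_{[K]}$. ∎

### 5.5. Proof of Theorem 3.2

Write $B=\epsilon^{-1/\beta}$. Then $\omega\ge\epsilon$ exactly when some $j\ge1$ satisfies

$$jm\le N,\qquad\langle jm\rangle_{m_k}\le B\quad\text{for all }k.\tag{11}$$

We always have $m^{-\beta}\le\omega\le m^{-\alpha}$, where the first inequality comes from $j=1$.

**(a)** Take $j=1$ and $\epsilon=m^{-\alpha}$ in (11).

**(b)** At $\epsilon=m^{-a_d}$ we have $NB^d=m^{d+1}$ and $B\le m$. Dirichlet's simultaneous approximation theorem gives $1\le j\le\lceil m/B\rceil^d$ with $\|jm/m_k\|_{\mathbb T}\le B/m$ for all the frequencies. Thus $\langle jm\rangle_{m_k}\le B$ and $jm\le2^dN$, so $\omega\ge2^{-d\alpha}\epsilon$.

**(c)** The golden ratio $\vartheta$ satisfies $|m/p-\vartheta|\le p^{-2}$ and $\|j\vartheta\|_{\mathbb T}\ge1/(3j)$. For $j\le p/3$, this gives $\langle jm\rangle_p\ge2p/(9j)$. Hence $j(1\vee\langle jm\rangle_p)\ge2p/9$ for every $j\ge1$. Condition (11) therefore forces $NB\ge2mp/9$, so $\omega\lesssim m^{-a_1}$. Part (b) gives the reverse bound.

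**(d)** By the divisor bound (Hardy and Wright, 2008, Theorem 315), every positive integer up to $2m^{r^2}$ has at most $\chi=m^{o(1)}$ divisors. If $\langle\ell\rangle_{m_k}\le B$, then $m_k$ divides $\ell-a$ for some integer $|a|\le B$. For $1\le B<\ell\le m^{r^2}$, a random frequency thus satisfies

$$\mathbb P(\langle\ell\rangle_{m_k}\le B)\le6B\chi/m.\tag{12}$$

Choose $\epsilon=m^{-a_d+o(1)}$ so that $NB^d=m^{d+1}/(\chi^d\log m)$. For large $m$, we have $B<m$ and $N\le m^{r^2}$. By a union bound, (11) has a solution with probability at most

$$(N/m)(6B\chi/m)^d=6^d/\log m\to0 .$$

Part (b) gives the matching lower bound.

**(e)** Take $B=m/(96\chi)$ and $\epsilon=B^{-\beta}=m^{-\beta+o(1)}$. Fix $B<\ell\le N$. By (12), the probability that $\langle\ell\rangle_{m_k}\le B$ for at least $K/2$ sources is at most $2^K16^{-K/2}=2^{-K}$. With probability at least $1-m^{r^2}2^{-K}\ge1-1/m$, this happens for no such $\ell$.

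On that event, $|S|\ge K/2$ implies $\mathcal B_S(\epsilon)\subset[-B,B]$. Then $b_0(S)=1$, and so $\epsilon_S\le\epsilon\vee n_t^{-1/2}$. Sets with $|S|<K/2$ are covered by (10). This proves the upper bound. The lower bound follows from Theorem 3.1 and $\omega\ge m^{-\beta}$. ∎
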